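\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pbar}{\bar{\mathcal{P}}}
\newcommand{\Dbar}{\bar{\mathcal{D}}}
\newcommand{\Gauss}{\mathcal{N}_d}
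\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sinp}{\bar S_{\mathrm{inp}}}
\newcommand{\Sref}{S_{\mathrm{ref}}}
\newcommand{\mref}{m_{\mathrm{ref}}}
\newcommand{\opttotal}{\mathsf{opt}_{\mathrm{total}}}
\newcommand{\pup}{p_{\mathrm{up}}}
\newcommand{\pdown}{p_{\mathrm{down}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Enc}{Enc}

\title{Clean Reference Samples Are Necessary for\\ Efficient Learning with (Heavy) Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Klivans, Stavropoulos, Tian and Vasilyan showed that degree-$\ell$ approximating or sandwiching polynomials give efficient learners even when entire examples are corrupted. Their algorithms use a resource that is not needed for label noise: $d^{O(\ell)}$ uncorrupted \emph{reference samples} from the marginal. They asked whether this requirement can be relaxed. We show that in general it cannot be removed, and we determine the exact exponent. For constants $\ell$ and $\alpha>0$:
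\begin{enumerate}
\item Under standard assumptions on learning parity with noise, no polynomial-time learner with $d^{\ell-\alpha}$ reference samples achieves error below $0.49$. This holds at every constant rate of bounded or heavy contamination, and even if the reference samples are labeled. It rules out universal versions of both of their theorems on learning with contamination.
\item For strongly log-concave marginals we prove an unconditional bound. A statistical query learner with $d^{\ell/2-\alpha}$ reference samples has complexity $2^{d^{\Omega(1)}}$ under heavy contamination, even when every label is correct and the contaminated marginal is exactly the standard Gaussian.
\item For every marginal, $O(d^\ell)$ unlabeled reference samples suffice in both models. When the sandwiching polynomials differ by a sum of squares, as they do in the second result, $O(d^{\ell/2})$ suffice.
\end{enumerate}
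Thus, when the marginal is unknown, contamination is superpolynomially harder than label noise.
\end{abstract}

\section{Introduction}

Polynomial regression \cite{KKMS08} learns any function that is close to a degree-$\ell$ polynomial in time $d^{O(\ell)}$, even under adversarial label noise. The marginal distribution enters its analysis, but the algorithm is told nothing about it. Klivans, Stavropoulos, Tian and Vasilyan \cite{KSTV25} obtained comparable running times against two adversaries that also corrupt the features.

\begin{definition}[Bounded and Heavy Contamination \cite{BEK02,KSTV25}]
Let $\cC$ be a class of $\{\pm1\}$-valued functions and $\D$ a distribution on their domain.
\begin{enumerate}
\item In \emph{bounded contamination} (BC) of rate $\eta$, an adversary inspects $m$ i.i.d.\ examples $(\x,f(\x))$, with $\x\sim\D$ and $f\in\cC$, and overwrites up to $\eta m$ of them. The learner sees the result $\Sinp$ and aims for error $2\eta+\eps$ on clean data.
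\item In \emph{$Q$-heavy contamination} (HC), an adversary inspects $m$ i.i.d.\ examples from a labeled distribution $\Dbar$ with marginal $\D$, and extends them to a set $\Sinp$ of size at most $Qm$. The learner aims for error $Q\cdot\opttotal+\eps$ on $\Dbar$, where $\opttotal$ is the least fraction of $\Sinp$ mislabeled by a member of $\cC$.
\end{enumerate}
\end{definition}

They proved that, for hypercontractive $\D$, approximating polynomials suffice for efficient BC-learning and sandwiching polynomials suffice for efficient HC-learning.

\paragraph{Reference Samples.} Both algorithms decide which inputs to discard by comparing them with a second dataset that the adversary cannot touch.

\begin{definition}[Reference Samples]
A learner \emph{uses $\mref$ reference samples} if, besides $\Sinp$ and the numerical parameters, it receives a set $\Sref$ of $\mref$ independent draws from $\D$ and has no other access to $\D$. The reference samples are unlabeled unless stated otherwise.
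\end{definition}

For constant accuracy, confidence and degree, \cite{KSTV25} use $O((Ad)^{4\ell})$ reference samples for BC and $O(Q^2(Ad)^{2\ell})$ for HC, where $A$ is the hypercontractivity parameter. The later algorithm of \cite{KSTV26}, which improves the BC error to $\eta+\eps$, uses $(Ad)^{O(\ell)}$. This is a strong requirement: in order to clean one dataset, one must already own a large clean dataset. The first open problem of \cite{KSTV25}, \emph{universality}, asks whether it can be relaxed, as it can for label noise and for many tasks in robust unsupervised learning.

For bounded contamination there is no statistical obstacle, because empirical risk minimization over degree-$\ell$ polynomial threshold functions achieves $2\eta+\eps$ with no reference samples. The question is computational: \emph{how many reference samples does an efficient learner need?}

\subsection{Our Results}

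\paragraph{The Exact Exponent.} The answer is $d^{\ell-o(1)}$ in both models (Table~\ref{table:main}). The lower bound, Theorem~\ref{thm:lpn}, assumes hardness of learning parity with noise (LPN). Its instances are solved in polynomial time by \cite{KSTV25}, given enough reference samples. It holds even for labeled reference samples. Since $O(d^\ell)$ labeled clean examples suffice for learning on their own, any polynomial amount of $99\%$ clean data may fail to reduce the exponent of the amount of trusted data required.

Corollary~\ref{cor:universal} gives a negative answer to the universality question in its general form. There are a fixed class and a fixed family of marginals such that \emph{every} concept has low degree under \emph{every} marginal, yet no efficient learner handles the whole family.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Model and Assumption} & \textbf{Sufficient} & \textbf{Sufficient} & \textbf{Insufficient}\\
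& \textit{(Prior work)} & \textit{(This work)} & \textit{(This work)}\\ \midrule
Label noise, approximate degree $\ell$ & $0$ & -- & --\\
BC, approximate degree $\ell$ & $O((Ad)^{4\ell})$ & $O(d^\ell)$ & $d^{\ell-\alpha}$ (LPN)\\
HC, sandwiching degree $\ell\ge2$ & $O(Q^2(Ad)^{2\ell})$ & $O(d^\ell)$ & $d^{\ell-\alpha}$ (LPN)\\
HC, $\pup-\pdown$ a sum of squares & $O(Q^2(Ad)^{2\ell})$ & $O(d^{\ell/2})$ & $d^{\ell/2-\alpha}$ (SQ)\\
\bottomrule
\end{tabular}
\caption{Number of reference samples for efficient learning, for constant $\ell$, $\eps$ and $\alpha>0$. In the last row $\ell$ is even. The prior bounds are from \cite{KKMS08,KSTV25}.}
\label{table:main}
\end{table}

\paragraph{Log-Concave Marginals.} The marginals in Theorem~\ref{thm:lpn} have $A=d$, so one might hope that better-behaved marginals need few reference samples. Theorem~\ref{thm:sq} rules this out for statistical query (SQ) algorithms, using strongly log-concave marginals, for which $A$ is an absolute constant. For HC it gives a lower bound of $2^{\tilde\Omega(Q^2)}$ at constant degree. For BC it gives $2^{\tilde\Omega(\ell^2)}$ at degree $\ell=d^{\Theta(1)}$, against any fixed polynomial number of reference samples. Under label noise, the same concepts and marginals cost only $2^{\tilde O(\ell)}$.

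\paragraph{Matching Algorithms.} Theorem~\ref{thm:upper} gives the new upper bounds of Table~\ref{table:main}, without hypercontractivity. Unlike in \cite{KSTV25}, the sandwiching accuracy it needs does not depend on $Q$. An exponential dependence on $Q$ is therefore avoidable with enough reference samples, and unavoidable for SQ algorithms without them.

\subsection{Our Techniques}

\paragraph{Hiding an Easy Marginal Inside a Hard One.} A parity on $n$ bits is constant once the Hamming weight of its relevant bits is fixed. It has degree $O(\sqrt n)$ if this weight is confined to a window that carries $99\%$ of the mass. We take the clean marginal to be uniform on such a window. The adversary restores the missing weights, with a little label noise, and the learner faces LPN. To withstand reference samples, we combine almost $d^\ell$ independent instances, selected by an address that a degree-$\ell$ monomial can read.

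\paragraph{Curved Slabs.} Addresses of tiny probability are incompatible with constant $A$. For log-concave marginals we instead spread the secret over the $\Theta(d^r)$ coefficients of a random degree-$r$ polynomial $t$, and concentrate a Gaussian near the surface $\{t=0\}$. The key point is that the Hessian of $t$ has norm $O(d^{-1/2})$ on the bulk of the Gaussian. Hence $\exp(-\|\x\|^2/2-\lambda|t(\x)|)$ is log-concave there for all $\lambda\ll\sqrt d$, although its mass lies in a thin nonconvex region. The labels oscillate rapidly in $t$. Since $t$ is a Gaussian process, we can reveal its exact values at the reference points and still control its law elsewhere.

\paragraph{Learning with Few Reference Samples.} We fit a predictor $p$ together with a polynomial slack $g$ that must be small on $\Sref$. For BC the slack has degree $2\ell$, but up to a constant it is a sum of squares. Such a sum can be sparsified to $\poly(1/\eps)$ squares, which saves a factor of $d^\ell$.

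\subsection{Related Work}

\paragraph{The Value of Trusted Data.} Blanc \cite{Bla26} showed that knowing the marginal improves the optimal BC error from $3\eta/2$ to $\eta$. That gap is information-theoretic. Ours is computational, and lies between $2\eta+\eps$ and $0.49$. Small trusted samples are central to the semi-verified model of \cite{CSV17}. Cryptographic gaps in sample complexity were studied in \cite{DGR99,Ser00}. We know of no earlier lower bound on the number of reference samples needed for efficient BC- or HC-learning.

\paragraph{Hardness of Learning with Noise.} The closest lower bounds are those for distribution-free learning of noisy halfspaces \cite{DK22,Tie23}. They also use hard distributions on which a low-degree polynomial threshold function fits most of the mass. There the promise concerns only the sign of a polynomial, and the learner has no clean data. The interpolation of symmetric functions on central weights is classical (see \cite{AW15}), and LPN was first connected to agnostic learning of halfspaces in \cite{KKMS08}. Attaching a name to every example, as in Corollary~\ref{cor:universal}, is similar to the use of public keys in \cite{KV94}. When $t$ is linear, the instance of Theorem~\ref{thm:sq} is a periodic ridge function, whose hardness is well known \cite{SVWX17} and is related to the ``parallel pancakes'' of \cite{DKS17,BRST21}. The new parts are the passage to curved slabs that remain log-concave and the treatment of reference samples.

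\paragraph{Convex Programs for Robust Learning.} Our program resembles the one-sided regression used for reliable learning \cite{KT14}. The idea of controlling $p^2-1$ is from \cite{KSTV25}, and the sparsification is an instance of Maurey's empirical method.

\section{Notation}

The feature space is $\R^d$ or the hypercube, which we write as $\{0,1\}^d$. We write $\Gauss$ for the standard Gaussian and $u_+=\max\{u,0\}$. Logarithms are natural, datasets are multisets, and inequalities between measures hold on every event.

A concept $f$ has \emph{$\eps$-approximate degree} at most $\ell$ under $\D$ if $\E_\D[(f-p)^2]\le\eps$ for some $p$ of degree at most $\ell$. It has \emph{$\eps$-sandwiching degree} at most $\ell$ if there are $\pdown,\pup$ of degree at most $\ell$ with $\pdown\le f\le\pup$ on the whole feature space and $\E_\D[\pup-\pdown]\le\eps$. A class has these properties if all its members do. As in \cite{KSTV25}, $\D$ is \emph{$A$-hypercontractive} if its first moments are finite and
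\[
\E_\D[|p|^s]\le (As)^{s\deg(p)}\,(\E_\D|p|)^s\qquad\text{for all polynomials $p$ and all $s\ge2$.}
\]
In the lower bounds, asymptotics are for $d\to\infty$, and the number $m$ of clean examples is any polynomially bounded quantity with $m\ge d$. A polynomial-time learner outputs its hypothesis as a possibly randomized circuit. Standard tools are collected in Appendix~\ref{app:tools}.

\section{A Tight Lower Bound on the Number of Reference Samples}

For $S\subseteq[n]$ and $\z\in\{0,1\}^n$, let $W_S(\z)=\sum_{i\in S}z_i$ and $\chi_S=(-1)^{W_S}$. The problem $\mathrm{LPN}_{n,\nu}$ is to recover a uniformly random $S$ from independent examples $(\z,y)$, where $\z$ is uniform and $y$ is $\chi_S(\z)$ flipped with probability $\nu$. We call it \emph{$T$-hard} if circuits of size $T(n)$ succeed with probability $o(1)$.

\begin{assumption}[Low-Noise LPN]\label{ass:low}
For every constant $c>0$, $\mathrm{LPN}_{n,c/\sqrt n}$ is $T$-hard for every polynomial $T$.
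\end{assumption}
\begin{assumption}[Subexponential LPN]\label{ass:sub}
For every constant $\nu\in(0,1/2)$, $\mathrm{LPN}_{n,\nu}$ is $2^{n^{0.51}}$-hard.
\end{assumption}

Assumptions of these two kinds underlie the public-key schemes of \cite{Ale03} and \cite{YZ16}, respectively. The best known algorithm for constant noise takes time $2^{O(n/\log n)}$ \cite{BKW03}.

\begin{theorem}[Reference Samples Are Necessary]\label{thm:lpn}
Fix an integer $\ell\ge1$, a constant $\alpha\in(0,1)$, and one of the following settings.
\begin{enumerate}
\item HC with a suitable $Q\le d^\alpha$, where $\ell\ge2$ and Assumption~\ref{ass:low} holds.
\item HC with any constant $Q>1$, where $\ell\ge2$ and Assumption~\ref{ass:sub} holds.
\item BC with any constant rate $\eta\in(0,1)$, where Assumption~\ref{ass:sub} holds.
\end{enumerate}
For all large $d$ there is a distribution over instances, each consisting of a $d$-hypercontractive marginal $\D$ on $\{0,1\}^d$, a concept $f$ and an adversary, with the following properties.
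\begin{itemize}
\item For HC, $f$ has $o(1/Q)$-sandwiching degree at most $\ell$ under $\D$. The clean labels are those of $f$, flipped independently with probability $0.01/Q$. With probability $1-o(1)$, we have $Q\cdot\opttotal\le0.02$ for any class that contains $f$.
\item For BC, $f$ has $o(1)$-approximate degree at most $\ell$ under $\D$.
\item For every polynomial-time learner that uses at most $d^{\ell-\alpha}$ labeled reference samples, and all large $d$, the output $h$ satisfies $\E\big[\pr_{\x\sim\D}[h(\x)\ne f(\x)]\big]\ge0.49$.
\end{itemize}
\end{theorem}

Independent label flips move the error towards $1/2$, so in the HC settings the expected error on $\Dbar$ is also at least $0.49$. In contrast, a learner with excess error and failure probability $0.1$ would have expected error at most $0.22+o(1)$ for HC, and $2\eta+0.2$ for BC.

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
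Fix a constant $\xi\in(0,0.001]$, with $(1-\xi)Q>1$ in setting 2 and $\xi\le\eta/4$ in setting 3. Fix $\rho\ge1$ with $2e^{-2\rho^2}\le\xi$. We use a window size $k$, a window mass $\beta$ and a noise rate $\nu$:
\begin{center}
\begin{tabular}{llll}
Setting 1: & $k=1$, & $\beta=\xi/(3\rho\sqrt n)$, & $\nu=0.01/Q$, where $Q=2/\beta$;\\
Setting 2: & $k=\lceil3\rho\sqrt n\rceil$, & $\beta=1-\xi$, & $\nu=0.01/Q$;\\
Setting 3: & $k=\lceil3\rho\sqrt n\rceil$, & $\beta=1-\xi$, & $\nu=\eta/4$.
\end{tabular}
\end{center}
Let $c=\alpha/(4\ell)$, let $n$ be the largest integer with $n^{7k}\le d^c$, and let $B=\lfloor d^{1-2c}\rfloor$. Then
\begin{equation}\label{eq:params}
d=n^{O(k)}\qquad\text{and}\qquad B^\ell\ge(1-o(1))\,d^{\ell-\alpha/2}.
\end{equation}
In setting 1, $Q=O(\sqrt n)\le d^\alpha$ and $\nu$ is a constant multiple of $1/\sqrt n$.

\paragraph{Windows.} For $S\subseteq[n]$, let $I_S$ be the set of integers in $[0,n]$ within $\rho\sqrt n$ of $|S|/2$. Then $|I_S|\le3\rho\sqrt n$, and Hoeffding's inequality gives $\pr[W_S(\z)\notin I_S]\le\xi$ for uniform $\z$. In settings 2 and 3, the \emph{window} of $S$ is $J=I_S$. In setting 1, let $I'_S=\{j\in I_S:\pr[W_S=j]\ge\beta\}$, so that $\pr[W_S\notin I_S']\le2\xi$. The window is then a random singleton $J=\{j\}$, where $j$ has the law of $W_S$ conditioned on lying in $I'_S$. In every setting:
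\begin{enumerate}
\item[(W1)] $|J|\le k$ and $\pr[W_S\in J]\ge\beta$.
\item[(W2)] If we draw $J$, and then draw $\z$ uniformly subject to $W_S(\z)\in J$, the law of $\z$ is within total variation distance $2\xi$ of uniform.
\end{enumerate}

\paragraph{The Instance.} An \emph{address} is an element $a\in\Z_B^\ell$. We encode a pair $(a,\z)$ by the bits
\[
\Enc(a,\z)_{i,b,T}=\mathbf 1\{a_i=b\}\prod_{j\in T}z_j\,,\qquad i\in[\ell],\ b\in\Z_B,\ T\subseteq[n],\ |T|\le2k.
\]
There are $d_0\le\ell Bn^{3k}\le d$ such bits, and we pad them with zeros to length $d$. The encoding is injective. Let $\cU$ be the uniform distribution on its image.

An instance is given by $\sigma=(S_a,J_a)_a$, where, independently for each address, $S_a$ is uniform and $J_a$ is a window of $S_a$. Let $f(\Enc(a,\z))=\chi_{S_a}(\z)$, and let $f=1$ off the image. Let $\D^0$ be the law of $\Enc(a,\z)$ when $a$ is uniform and $\z$ is uniform subject to $W_{S_a}(\z)\in J_a$. The clean marginal is
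\[
\D=(1-\mu)\D^0+\mu\,\cU\,,\qquad \mu=n^{-4k}.
\]

\begin{claim}
$\D$ is $d$-hypercontractive.
\end{claim}
\begin{proof}
Constants are trivial, so fix $j\ge1$. Let $V$ be the space of functions $p\circ\Enc$ with $\deg p\le j$. Its dimension is at most $(d_0+1)^j$. The group $\Z_B^\ell\times\Z_2^n$ acts transitively on the pairs $(a,\z)$ by translation. It preserves the span of the coordinates of $\Enc$, and hence preserves $V$. The sum of the squares of an $L_2(\cU)$-orthonormal basis of $V$ does not depend on the basis, so it is invariant, and therefore equals $\dim V$ everywhere. Write $\|p\|_\infty$ for the maximum of $|p|$ on the image. By Cauchy--Schwarz,
\[
\|p\|_\infty^2\le\dim V\cdot\E_\cU[p^2]\le\dim V\cdot\|p\|_\infty\,\E_\cU|p|.
\]
Since $\D\ge\mu\,\cU$, we get $\|p\|_\infty\le((d_0+1)/\mu)^j\,\E_\D|p|$. Finally, $\D$ is supported on the image, and $(d_0+1)/\mu\le2\ell Bn^{7k}\le d$.
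\end{proof}

\begin{claim}
Under $\D$, the concept $f$ has $(4/n)$-approximate degree at most $\ell$. If $\ell\ge2$, it also has $(4/n)$-sandwiching degree at most $\ell$.
\end{claim}
\begin{proof}
Let $g_a$ be the univariate polynomial of degree less than $|J_a|$ with $g_a(j)=(-1)^j$ on $J_a$, and let $v_a(u)=\prod_{j\in J_a}(u-j)^2$. On $\{0,\dots,n\}$, Lagrange's formula gives $|g_a|\le kn^{k-1}\le n^k$. On the same set $v_a\le n^{2k}$, with $v_a=0$ on $J_a$ and $v_a\ge1$ elsewhere.

On the image of $\Enc$, the monomial $x_{1,b_1,T}\prod_{i=2}^\ell x_{i,b_i,\emptyset}$ equals $\mathbf 1\{a=(b_1,\dots,b_\ell)\}\prod_{j\in T}z_j$. So any function of $(a,\z)$ that has degree at most $2k$ in $\z$ for each $a$ is a polynomial of degree at most $\ell$ in $\Enc(a,\z)$. In particular, there are $p,q$ of degree at most $\ell$ with
\[
p(\Enc(a,\z))=g_a(W_{S_a}(\z))\,,\qquad q(\Enc(a,\z))=2n^k\,v_a(W_{S_a}(\z)).
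\]
On the support of $\D^0$ we have $p=f$ and $q=0$. On the rest of the image, $|f-p|\le2n^k\le q\le2n^{3k}$. Thus $\E_\D[(f-p)^2]\le4\mu n^{2k}\le4/n$ and $\E_\D[2q]\le4\mu n^{3k}\le4/n$.

It remains to extend $p-q\le f\le p+q$ to the whole cube. The image is cut out by three kinds of constraints. Each has a quadratic penalty that vanishes when the constraint holds and is at least $1$ when it fails.
\begin{itemize}
\item The padding is zero, $\sum_bx_{i,b,\emptyset}=1$, and $\sum_bx_{i,b,T}=\sum_bx_{1,b,T}$. Use the squared difference of the two sides.
\item $x_{i,b,T}\le x_{i,b,\emptyset}$. Use $x_{i,b,T}(1-x_{i,b,\emptyset})$.
\item $x_{i,b,T\cup\{j\}}=x_{i,b,T}\,x_{i,b,\{j\}}$ for $1\le|T|<2k$ and $j\notin T$. For a constraint $u=vw$ on bits, use $vw-2u(v+w)+3u$.
\end{itemize}
Let $\Psi$ be the sum of the penalties. For a large enough $\Lambda$, the polynomials $p\pm(q+\Lambda\Psi)$ sandwich $f$ on the cube, and their expected gap is $\E_\D[2q]$.
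\end{proof}

Note that $4/n=o(1/Q)$ in both HC settings.

\paragraph{The Adversary.} Let $\Pbar$ be the law of $(\x,y)$, where $\x\sim\cU$ and $y$ is $f(\x)$ flipped with probability $\nu$. By (W1), $\cU\ge\beta\D$. In the HC settings this gives $\Pbar\ge\beta\Dbar$, where $\beta Q$ is a constant greater than $1$. In the BC setting, $\Pbar$ dominates the noiseless clean distribution multiplied by $\beta(1-\nu)\ge1-\eta/2$. By Lemma~\ref{lem:mixture}, a legal adversary can make $\Sinp$ an i.i.d.\ sample from $\Pbar$, up to total variation distance $o(1)$. We treat it as such from now on. Since $m\nu\to\infty$, the concept $f$ mislabels at most a $2\nu$ fraction of $\Sinp$ with probability $1-o(1)$, which gives the bound on $Q\cdot\opttotal$. Observe that $\Pbar$ does not depend on the windows.

\paragraph{The Reduction.} Suppose that some learner has expected error below $0.49$ for infinitely many $d$. Given examples from $\mathrm{LPN}_{n,\nu}$ with secret $S^*$, we proceed as follows.
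\begin{enumerate}
\item Choose a uniform address $a^*$. Draw $(S_a,J_a)$ for every $a\ne a^*$, and implicitly set $S_{a^*}=S^*$.
\item Draw $\Sinp$ from $\Pbar$, using a fresh LPN example whenever the address is $a^*$.
\item Draw uniform addresses for the reference samples. Abort if one of them is $a^*$. Otherwise, complete and label the samples using the known pairs $(S_a,J_a)$.
\item Run the learner, fix the coins of its hypothesis $h$ at random, and let $H(\z)=h(\Enc(a^*,\z))$.
\end{enumerate}
Compare this with the experiment in which the learner runs on a random instance $\sigma$ and $a^*$ is an independent uniform address. Let $\mathcal E$ be the event that no reference sample has address $a^*$. The two experiments coincide on $\mathcal E$. Addresses are uniform under $\D$, so $\mathcal E$ is independent of $(\sigma,a^*)$, and $\pr[\mathcal E]\ge1-d^{\ell-\alpha}/B^\ell=1-o(1)$ by \eqref{eq:params}.

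Since $\D\ge(1-\mu)\D^0$, in the second experiment we have
\[
\E\Big[\pr_\z\big[H(\z)\ne\chi_{S^*}(\z)\;\big|\;W_{S^*}(\z)\in J_{a^*}\big]\Big]\le0.49+o(1).
\]
Conditioned on $\mathcal E$, $a^*$ and $S^*$, the window $J_{a^*}$ keeps its law and is independent of everything the learner sees. Averaging over it with (W2), and counting an abort as error $1$, we obtain
\[
\E\Big[\pr_{\z\text{ uniform}}[H(\z)\ne\chi_{S^*}(\z)]\Big]\le0.49+2\xi+o(1)\le0.495.
\]
By Markov's inequality, $H$ has error at most $0.499$ with probability at least $0.008$. We run the Goldreich--Levin algorithm (Fact~\ref{fact:gl}) on $H$ and output a random element of its list. This recovers $S^*$ with constant probability.

With $d$ hardwired, the reduction is a circuit of size $\poly(d)=n^{O(k)}$. This is $\poly(n)$ in setting 1 and $2^{O(\sqrt n\log n)}$ in settings 2 and 3, contradicting the relevant assumption.
\end{proof}

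In Theorem~\ref{thm:lpn}, each concept has low degree under its own marginal. This is all that polynomial regression needs for label noise. We now show that hardness persists under the stronger promise that the whole class has low degree under every candidate marginal.

\begin{corollary}[Universal Learning Is Hard]\label{cor:universal}
In each setting of Theorem~\ref{thm:lpn}, there are a class $\cC$ and a family $\mathbb D$ of $d$-hypercontractive distributions on $\{0,1\}^d$ such that $\cC$ satisfies the degree bound of the theorem under every $\D\in\mathbb D$. Moreover, for every polynomial-time learner with at most $d^{\ell-\alpha}$ labeled reference samples and all large $d$, there are $f\in\cC$, $\D\in\mathbb D$ and an adversary as in the theorem for which the expected error is at least $0.48$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lpn} in dimension $\lfloor d/2\rfloor$, with $\alpha/2$ in place of $\alpha$. Use the other $\lceil d/2\rceil$ coordinates as a \emph{name} $\kappa$. For each name draw an independent instance $\sigma(\kappa)$, and append $\kappa$ to all of its examples, including the adversarial ones. This defines a marginal $\D_\kappa$ and a concept $f_\kappa$, which we set to $1$ on points with any other name. Let $\cC=\{f_\kappa\}$ and $\mathbb D=\{\D_\kappa\}$. Constant coordinates do not affect hypercontractivity.

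Let $L_\kappa(\x)$ be the Hamming distance from the name of $\x$ to $\kappa$. It has degree $1$ and vanishes under $\D_\kappa$. Under $\D_\kappa$, we approximate $f_\kappa$ as before, and we sandwich it by adding $\pm\Lambda L_\kappa$ to the earlier polynomials, for large $\Lambda$. Under $\D_{\kappa'}$ with $\kappa'\ne\kappa$, it equals $1$ and is sandwiched with no error by $1\pm2L_{\kappa'}$.

For a fixed learner, let $e(\kappa,\sigma)\in[0,1]$ be its expected error on instance $\sigma$ with name $\kappa$. By Hoeffding's inequality, the average of $e(\kappa,\sigma(\kappa))$ over all names is within $0.01$ of $\E_{\kappa,\sigma}[e(\kappa,\sigma)]$, except with probability $\exp(-\Omega(2^{d/2}))$. There are $\exp(O(d2^{d/8}))$ learners given by circuits of size at most $2^{d/8}$. Hence one choice of the table $\sigma(\cdot)$ works for all of them, and we fix it. Finally, a polynomial-time learner has $\E_{\kappa,\sigma}[e(\kappa,\sigma)]\ge0.49$, since appending a random name turns it into a learner covered by Theorem~\ref{thm:lpn}.
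\end{proof}

\section{Lower Bounds for Log-Concave Marginals}

An SQ learner \cite{Kea98} accesses the contaminated distribution $\Pbar$ by adaptively choosing functions $\psi(\x,y)\in[-1,1]$ and receiving $\E_{\Pbar}[\psi]$ up to an adversarial additive error, the \emph{tolerance}. We give the learner its reference samples in full and place no limit on its computation. Following Lemma~\ref{lem:mixture}, we call $\Pbar$ a $Q$-heavy contamination of $\Dbar$ if $\Pbar\ge(2/Q)\Dbar$, and a bounded contamination of rate $\eta$ if $\Pbar\ge(1-\eta/2)\Dbar$.

\begin{theorem}[Log-Concavity Does Not Replace Reference Samples]\label{thm:sq}
Fix an integer $r\ge1$ and $\alpha,\eta\in(0,1)$. Let $d$ be a large multiple of $r$, and let $\omega=d^{\alpha/(10r)}$. For each of the two cases below there is a random pair $(f,\D)$ over $\R^d$ with the following properties, where $\Dbar$ and $\Pbar$ are the laws of $(\x,f(\x))$ under $\D$ and $\Gauss$, respectively. With probability $1-o(1)$, the marginal $\D$ is $\frac12$-strongly log-concave and:
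\begin{enumerate}
\item \emph{(HC)} $\Pbar$ is a $Q$-heavy contamination of $\Dbar$ with $Q=O(\omega\log^2d)$, and $f$ has $o(1)$-sandwiching degree at most $2r$ under $\D$, with $\pup-\pdown$ a square.
\item \emph{(BC)} $\Pbar$ is a bounded contamination of $\Dbar$ of rate $\eta$, and $f$ has $o(1)$-approximate degree $O(\omega\log d)$ under $\D$.
\end{enumerate}
Any SQ learner that uses at most $d^{r-\alpha}$ reference samples and at most $e^{\omega^2/32}$ queries of tolerance $e^{-\omega^2/32}$ has expected error at least $1/2-o(1)$ on $\Dbar$, for a suitable oracle.
\end{theorem}

The adversary here supplies only correctly labeled points, so $\opttotal=0$. The first case thus lies in the realizable HC setting discussed in \cite{KSTV25}.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $n=d/r$, and split $\x$ into blocks $\x^{(1)},\dots,\x^{(r)}\in\R^n$. Let $G\in(\R^n)^{\otimes r}$ have independent standard Gaussian entries, and let $b\in\{\pm1\}$ be an independent uniform sign. Define
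\[
\phi(\x)=n^{-r/2}\,\x^{(1)}\otimes\dots\otimes\x^{(r)},\qquad t(\x)=\langle G,\phi(\x)\rangle,\qquad F(\x)=\sign(\cos(\omega t(\x))),
\]
and $f=bF$. Under $\Gauss$ we have $\E[\phi\phi^\top]=n^{-r}\mathbf I$. Also, $\|\x\|\le2\sqrt d$ and $\|\phi(\x)\|^2\in[1/2,2]$ except with probability $e^{-\Omega(d)}$.

Let $\lambda=\omega\log^2d$. Set $R=0$ for HC and $R=2/\sqrt\eta$ for BC. The marginal $\D$ has density $w/Z$ with respect to $\Gauss$, where
\[
w(\x)=\mathbf 1\{\|\x\|\le2\sqrt d\}\cdot\exp\big(-\lambda(|t(\x)|-R)_+\big)\,,\qquad Z=\E_{\Gauss}[w].
\]
Since $w\le1$, we have $\Pbar\ge Z\Dbar$.

\begin{claim}
With probability $1-o(1)$, $\D$ is $\frac12$-strongly log-concave.
\end{claim}
\begin{proof}
By Fact~\ref{fact:gauss}, with probability $1-o(1)$ the tensor $G$ has inner product $O(\sqrt d)$ with every product of unit vectors. For $r\ge2$, on the ball of radius $2\sqrt d$ we then have
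\[
\|\nabla^2t\|_{\mathrm{op}}\le r^2n^{-r/2}(2\sqrt d)^{r-2}\cdot O(\sqrt d)=O(d^{-1/2}),
\]
and for $r=1$ the Hessian is zero. Up to a constant, the negative log-density of $\D$ on this ball is the maximum of the three functions $\|\x\|^2/2$ and $\|\x\|^2/2\pm\lambda t(\x)-\lambda R$. Since $\lambda=o(\sqrt d)$, each is $\frac12$-strongly convex there, and so is their maximum.
\end{proof}

\begin{claim}
With probability $1-o(1)$, we have $Z=\Omega(1/\lambda)$ for HC and $Z\ge1-\eta/2$ for BC.
\end{claim}
\begin{proof}
For fixed $\x$, the value $t(\x)$ is a centered Gaussian of variance $\|\phi(\x)\|^2$. For HC, this gives $\E[Z]\ge e^{-1}\pr[|t|\le1/\lambda]-e^{-\Omega(d)}=\Omega(1/\lambda)$. For BC, it gives $\E[Z]\ge1-R^{-2}-o(1)=1-\eta/4-o(1)$.

For fixed $\x,\x'$, the correlation of $t(\x)$ and $t(\x')$ is the product of the cosines of the angles between corresponding blocks. For independent $\x,\x'\sim\Gauss$, its expected absolute value is at most $n^{-1/2}$. Gebelein's inequality (Fact~\ref{fact:gauss}) gives
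\[
\mathrm{Var}(Z)=\E_{\x,\x'}\big[\mathrm{Cov}_G(w(\x),w(\x'))\big]\le n^{-1/2}=o(\lambda^{-2}),
\]
and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{claim}
With probability $1-o(1)$, $f$ satisfies the stated degree bound.
\end{claim}
\begin{proof}
For HC, we have $1-\omega^2t^2\le F\le1$ everywhere, because $F=-1$ forces $|\omega t|\ge\pi/2$. Multiplying by $b$ gives a sandwich for $f$ of degree $2r$ with gap $(\omega t)^2$. Let $u_0=2\log(\lambda)/\lambda$. The function $u^2e^{-\lambda u}$ decreases for $u\ge u_0$, so
\[
\E_\D[\omega^2t^2]\le\omega^2u_0^2\,(1+Z^{-1}\lambda^{-2})=O(1/\log^2d).
\]

For BC, let $\gamma=1/\sqrt{\log d}$ and $k=\lceil\omega\log d\rceil$. Clip the function $\cos(\omega u)/\gamma$ to $[-1,1]$. The result is $(\omega/\gamma)$-Lipschitz, so by Fact~\ref{fact:approx} some $g$ of degree $k$ approximates it within $o(1)$ on $[-2R,2R]$. The polynomial $b\,g(t(\x))$ has degree at most $rk$, and its squared error is $Z^{-1}\E_{\Gauss}[w\cdot(F-g(t))^2]$, where $Z\ge1/2$. We split this expectation into three regions.
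\begin{itemize}
\item If $|t|\le2R$ and $|\cos(\omega t)|\ge\gamma$, the integrand is $o(1)$.
\item If $|t|\le2R$ and $|\cos(\omega t)|<\gamma$, the integrand is at most $9$. A Gaussian of variance at least $1$ has bounded density modulo $\pi$. So this region has expected measure $O(\gamma)$, and has measure $o(1)$ with probability $1-o(1)$.
\item If $|t|>2R$, then $|g(t)|\le2(|t|/R)^k$ by Fact~\ref{fact:approx}. The integrand is at most $9\exp((2k/R-\lambda)(|t|-R))=o(1)$, since $k=o(\lambda)$.\qedhere
\end{itemize}
\end{proof}

We turn to the query lower bound. Let $K=\lfloor d^{r-\alpha/2}\rfloor$, draw $\x_1,\dots,\x_K\sim\Gauss$ independently of $(G,b)$, and let $\mathcal R$ be the list of pairs $(\x_i,t(\x_i))$. We produce the reference samples by rejection sampling, accepting $\x_i$ with probability $w(\x_i)$. With probability $1-o(1)$ we have $KZ\ge2d^{r-\alpha}$ and these $K$ proposals are enough. Hence, up to an event of probability $o(1)$, the reference samples are a function of $\mathcal R$ and independent coins.

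\begin{claim}
For every value of $\mathcal R$ and every $u:\R^d\to[-1,1]$, we have
\[
\E_G\big[(\E_{\Gauss}[uF])^2\;\big|\;\mathcal R\big]\le3e^{-\omega^2/8}.
\]
\end{claim}
\begin{proof}
The left side is at most $\E_{\x,\x'}\big|\E_G[F(\x)F(\x')\mid\mathcal R]\big|$, for independent $\x,\x'\sim\Gauss$. Fix $\x'$, and let $\Pi$ be the orthogonal projection onto the span of $\phi(\x_1),\dots,\phi(\x_K),\phi(\x')$. Given $\mathcal R$ and $t(\x')$, the value $t(\x)$ is Gaussian with variance
\[
v=\|\phi(\x)\|^2-\|\Pi\phi(\x)\|^2.
\]
The subtracted term is a nonnegative polynomial in $\x$ of degree at most $2r$, with mean at most $(K+1)/n^r=O(d^{-\alpha/2})$. We apply hypercontractivity of $\Gauss$ (Fact~\ref{fact:cw}) with $s=\omega^2$, for which $s^{2r}=d^{2\alpha/5}$. This gives
\[
\pr_\x\big[\|\Pi\phi(\x)\|^2>1/4\big]\le\big(O(s^{2r}d^{-\alpha/2})\big)^s\le e^{-\omega^2}.
\]
Thus $v\ge1/4$ except with probability $e^{-\omega^2}+e^{-\Omega(d)}$ over $\x$. In that case, whatever the conditional mean is, the Fourier series of the square wave yields
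\[
\big|\E_G[F(\x)\mid\mathcal R,t(\x')]\big|\le\frac4\pi\sum_{j\ge1\text{ odd}}\frac1j\,e^{-j^2\omega^2v/2}\le2e^{-\omega^2/8}.
\]
Since $F(\x')$ is a sign determined by $t(\x')$, the claim follows.
\end{proof}

Write each query as $\psi(\x,y)=u'(\x)+y\,u(\x)$, with $|u|\le1$. Its true value is $\E_{\Gauss}[u']+b\,\E_{\Gauss}[uF]$. Our oracle answers $\E_{\Gauss}[u']$ whenever this is within tolerance, and answers truthfully otherwise.

Consider the run in which every answer is $\E_{\Gauss}[u']$. Its queries and its output $h_0$ depend only on $\mathcal R$ and independent coins. By the last claim, Markov's inequality and a union bound, all of its answers are within tolerance except with probability $e^{\omega^2/32}\cdot3e^{-\omega^2/8}\cdot e^{\omega^2/16}=o(1)$. So the learner outputs $h_0$ with probability $1-o(1)$. The sign $b$ is independent of $(h_0,F,\D)$, so the expected error of $h_0$ is exactly $1/2$.
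\end{proof}

\begin{remark}
For $r=1$, the HC case also holds with $w=\exp(-\lambda^2t^2/2)$. Then $Z=\Theta(1/\lambda)$ with probability $1-o(1)$, we have $\E_\D[t^2]\le\lambda^{-2}$, and the query bound is unchanged. In this version the clean marginal is itself a centered Gaussian, with unknown covariance.
\end{remark}

\section{Matching Upper Bounds}

As in \cite{KSTV25}, we treat explicitly given convex programs as solvable in polynomial time, and we suppress numerical precision.

\begin{theorem}[$O(d^\ell)$ Reference Samples Suffice]\label{thm:upper}
Let $\D$ be any distribution over a $d$-dimensional space, let $\eps\in(0,1)$, and let $C$ be a large universal constant. Given $m\ge C(d+1)^{2\ell}/\eps^2$ and $\mref=\lceil C(d+1)^\ell/\eps^5\rceil$, the following can be achieved with probability $0.9$ in time $\poly(|\Sinp|,(d+1)^\ell,1/\eps)$.
\begin{enumerate}
\item Error $2\eta+\eps$ for BC, if $\cC$ has $(\eps^4/C)$-approximate degree at most $\ell$ under $\D$.
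\item Error $Q\cdot\opttotal+\eps$ for HC, if $\cC$ has $(\eps^2/C)$-sandwiching degree at most $\ell$ under $\D$.
\end{enumerate}
In the second case, if $\ell$ is even and $\pup-\pdown$ can always be chosen to be a sum of squares of polynomials of degree at most $\ell/2$, then $\mref=\lceil C(d+1)^{\ell/2}/\eps^5\rceil$ suffices.
\end{theorem}

The number of reference samples is dictated by the following lemma. Let $\Sigma_j$ be the set of sums of squares of polynomials of degree at most $j$.

\begin{lemma}\label{lem:slack}
Let $\eps\le1/2$ and $c\in[0,1/2]$. Let $\cG$ be either the set of polynomials of degree at most $j$, or the set $\{q-c:q\in\Sigma_j\}$. With $O((d+1)^j/\eps^5)$ reference samples, with probability $0.99$, every $g\in\cG$ with $\E_{\Sref}|g|\le\eps^2$ satisfies $\pr_\D[g>\eps]\le7\eps$.
\end{lemma}

\begin{proof}
In the first case $\pr_{\Sref}[g>\eps]\le\eps$, and we apply Fact~\ref{fact:vc}.

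In the second case, let $s=\lceil32/\eps^3\rceil$. By Fact~\ref{fact:vc}, with probability $0.99$ the events $\{\tilde q>c+\eps/2\}$ have the same probability under $\Sref$ and $\D$ up to $\eps$, simultaneously for all $\tilde q\in\Sigma_j$ that are sums of $s$ squares.

Now let $g=q-c$ with $q=\sum_ip_i^2$. Let $\tilde q$ be the average of $s$ independent copies of $(\sum_i\zeta_ip_i)^2$, where the $\zeta_i$ are independent standard Gaussians. For each $\x$, the value $\tilde q(\x)$ has mean $q(\x)$ and variance $2q(\x)^2/s$. Call $\x$ \emph{bad} if $|\tilde q(\x)-q(\x)|>\eps q(\x)/4$. By Chebyshev's inequality, each $\x$ is bad with probability at most $\eps$. We can therefore fix $\tilde q$ so that $\pr_\D[\text{bad}]+\pr_{\Sref}[\text{bad}]\le2\eps$. At a point that is not bad, $q>c+\eps$ implies $\tilde q>c+\eps/2$, which implies $q>c+\eps/4$. Hence
\[
\pr_\D[g>\eps]\le\pr_{\Sref}[g>\eps/4]+3\eps\le7\eps.\qedhere
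\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By rescaling, it is enough to obtain excess error $O(\eps)$ for $\eps\le1/2$. For BC, let $\cG=\{q-\frac12:q\in\Sigma_\ell\}$. For HC, let $\cG$ be the set of polynomials of degree at most $\ell$, or $\Sigma_{\ell/2}$ in the sum-of-squares case. The algorithm has two steps.
\begin{enumerate}
\item Find a minimizer $(\hat p,\hat g)$ of the linear or semidefinite program
\[
\min\sum_{(\x,y)\in\Sinp}\big(1-y\,p(\x)-g(\x)\big)_+\quad\text{s.t.}\quad\deg p\le\ell,\quad g\in\cG,\quad\E_{\Sref}|g|\le\eps^2.
\]
\item Choose $\tau\in[-1+\eps,1-\eps]$ to minimize the number $N_\tau$ of examples in $\Sinp$ with $y(\hat p(\x)-\tau)+\hat g(\x)\le\eps$. Output $h=\sign(\hat p-\tau)$.
\end{enumerate}
Let $\theta=Q\cdot\opttotal$ for HC and $\theta=\eta+\eps$ for BC. We may assume $\theta\le1$. We first show that the optimum is at most $2\theta m$ with probability $0.98$.

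For HC, let $f\in\cC$ attain $\opttotal$, and take $p=(\pup+\pdown)/2$ and $g=(\pup-\pdown)/2$. These are independent of $\Sref$, so by Markov's inequality they are feasible with probability $0.99$. Since $yp+g\ge yf$ everywhere, the objective is at most twice the number of mistakes of $f$ on $\Sinp$, and so at most $2\theta m$.

For BC, let $p$ approximate the target $f$, and take $g=(p^2-1)/2$. Then $\E_\D|g|\le\frac12\|p-f\|_2\|p+f\|_2=O(\eps^2/\sqrt C)$, so the pair is feasible with probability $0.99$. The identity
\[
1-yp-g=2-\tfrac12(1+yp)^2
\]
shows that each adversarial example contributes at most $2$. Each clean example contributes at most $|f-p|+|g|$, and these terms sum to at most $\eps m$ over the original clean sample with probability $0.99$. The objective is again at most $2\theta m$.

If $\tau$ were uniform in its interval, an example would be counted in $N_\tau$ with probability at most $(1-y\hat p-\hat g)_+/(2-2\eps)$. So the chosen threshold has $N_\tau\le\theta m/(1-\eps)\le(\theta+2\eps)m$.

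Every input example in the event $\{h(\x)\ne y,\ \hat g(\x)\le\eps\}$ is counted in $N_\tau$. The frequency of this event in the original clean sample is therefore at most $\theta+2\eps$, plus $\eta$ in the BC case for the overwritten examples. Such events form a class of VC dimension $O((d+1)^{2\ell})$. So with probability $0.99$, the true probability of the event exceeds its frequency by at most $\eps$. Finally, Lemma~\ref{lem:slack} gives $\pr_\D[\hat g>\eps]\le7\eps$. In total, the error is at most $Q\cdot\opttotal+10\eps$ for HC and $2\eta+11\eps$ for BC.
\end{proof}

\section{Discussion}

Low-degree approximation gives tolerance to label noise with no knowledge of the marginal. We have shown that extending this tolerance to contamination costs, in the worst case, about one trusted point per monomial. Our results leave several questions open.
\begin{enumerate}
\item \textit{Specific Classes:} The class in Corollary~\ref{cor:universal} is not explicit, and the degree bounds in Theorem~\ref{thm:sq} hold under each concept's own marginal. Neither result excludes a universal learner for a particular class, such as intersections of halfspaces under all log-concave marginals.
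\item \textit{The Exponent for Log-Concave Marginals:} For general sandwiching polynomials under a log-concave marginal, our bounds are $d^{\ell/2-\alpha}$ and $O(d^\ell)$. By Theorem~\ref{thm:upper}, a stronger lower bound would need a gap $\pup-\pdown$ that is not a sum of squares.
\item \textit{Constant Parameters:} Is there a polynomial-time learner without reference samples when $A$, $\ell$, $\eps$ and the contamination rate are all constant?
\end{enumerate}

\begin{thebibliography}{SVWX17}\small
\bibitem[Ale03]{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem[AW15]{AW15} J.~Alman and R.~Williams. Probabilistic polynomials and Hamming nearest neighbors. \emph{FOCS}, 2015.
\bibitem[BEK02]{BEK02} N.~Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 2002.
\bibitem[BKW03]{BKW03} A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM}, 2003.
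\bibitem[Bla26]{Bla26} G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 2001.
\bibitem[DGR99]{DGR99} S.~Decatur, O.~Goldreich, and D.~Ron. Computational sample complexity. \emph{SIAM Journal on Computing}, 1999.
\bibitem[DK22]{DK22} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
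\bibitem[GJ95]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem[GL89]{GL89} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 2008.
\bibitem[KSTV25]{KSTV25} A.~Klivans, K.~Stavropoulos, K.~Tian, and A.~Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. \emph{NeurIPS}, 2025.
\bibitem[KSTV26]{KSTV26} A.~Klivans, K.~Stavropoulos, S.~Tikhonov, and A.~Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.
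\bibitem[KT14]{KT14} V.~Kanade and J.~Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014.
\bibitem[KV94]{KV94} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 1994.
\bibitem[Ser00]{Ser00} R.~Servedio. Computational sample complexity and attribute-efficient learning. \emph{Journal of Computer and System Sciences}, 2000.
\bibitem[SVWX17]{SVWX17} L.~Song, S.~Vempala, J.~Wilmes, and B.~Xie. On the complexity of learning neural networks. \emph{NeurIPS}, 2017.
\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem[YZ16]{YZ16} Y.~Yu and J.~Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. \emph{CRYPTO}, 2016.
\end{thebibliography}

\appendix
\section{Additional Tools}\label{app:tools}

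\begin{lemma}[Mixtures Are Legal Contaminations]\label{lem:mixture}
Let $\Pbar\ge\beta\Dbar$ be labeled distributions, and let the clean sample consist of $m$ draws from $\Dbar$.
\begin{enumerate}
\item If $\beta Q\ge1+c$ for a constant $c>0$, a $Q$-heavy adversary can produce $M=\lfloor Qm\rfloor$ i.i.d.\ draws from $\Pbar$, up to total variation distance $e^{-\Omega(m)}$.
\item If $\beta\ge1-\eta/2$, a bounded adversary of rate $\eta$ can produce $m$ i.i.d.\ draws from $\Pbar$, up to total variation distance $e^{-\Omega(\eta m)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Pbar=\beta\Dbar+(1-\beta)\Pbar'$. In the first case, the adversary draws $N\sim\mathrm{Bin}(M,\beta)$, adds $(N-m)_+$ fresh draws from $\Dbar$, and fills the remaining places from $\Pbar'$. This is exact unless $N<m$. In the second case, it replaces each example by a draw from $\Pbar'$ with probability $1-\beta$, and stops if its budget runs out. A Chernoff bound controls both failure events.
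\end{proof}

We also use the following standard results.

\begin{fact}[Goldreich--Levin \cite{GL89}]\label{fact:gl}
For every constant $c>0$ there is a $\poly(n)$-time algorithm that, given query access to $H:\{0,1\}^n\to\{\pm1\}$, outputs a list of $O(1/c^2)$ sets. With probability at least $1/2$, the list contains every $S$ with $\pr_\z[H(\z)=\chi_S(\z)]\ge1/2+c$.
\end{fact}

\begin{fact}[see \cite{CW01}]\label{fact:cw}
Every log-concave distribution is $A$-hypercontractive for an absolute constant $A$.
\end{fact}

\begin{fact}[Gaussian Inequalities]\label{fact:gauss}
\emph{(Gebelein)} If $X,Y$ are jointly Gaussian with correlation $\rho$, then $|\mathrm{Cov}(u(X),v(Y))|\le|\rho|\sqrt{\mathrm{Var}(u(X))\,\mathrm{Var}(v(Y))}$ for all square-integrable $u,v$.

\emph{(Net bound)} For fixed $r$, a tensor $G\in(\R^n)^{\otimes r}$ with independent standard Gaussian entries satisfies $\max_{\|\mathbf u_i\|=1}\langle G,\mathbf u_1\otimes\dots\otimes\mathbf u_r\rangle=O(\sqrt n)$ with probability $1-e^{-\Omega(n)}$.
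\end{fact}

\begin{fact}[Jackson; Chebyshev]\label{fact:approx}
An $L$-Lipschitz function on $[-a,a]$ is uniformly within $O(La/k)$ of a polynomial of degree $k$. If a polynomial $g$ of degree $k$ has $|g|\le1$ on $[-a,a]$, then $|g(u)|\le(2|u|/a)^k$ for $|u|\ge a$.
\end{fact}

\begin{fact}[Uniform Convergence; see \cite{GJ95}]\label{fact:vc}
Consider a family of events indexed by $N$ real parameters. Suppose that membership of each point is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in the parameters. Then the family has VC dimension $O(N)$, and with probability $0.99$, a sample of size $O(N/\eps^2)$ estimates all of their probabilities within $\eps$.
\end{fact}

\end{document}
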